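# Every Hereditary Prior Stronger than Acyclicity Admits Hierarchies with Near-Linear Support

Claude

*Autonomous unpublished manuscript*

## Abstract

A digraph that is known to have a structural property can sometimes be identified from a small part of its adjacency matrix, called a *support*. Rozonoyer et al. [2024] computed the smallest support of a transitively-closed DAG and left other properties open. We study all hereditary properties at once.

Let $\mathcal P$ be a hereditary class of digraphs with members of every order. We prove that if $\mathcal P$ omits at least one symmetric digraph, one tournament, one DAG and one complement of a DAG, then for every $n$ some $n$-node member is identified within $\mathcal P$ by $O(n\log n)$ entries. The constant depends on $\mathcal P$. In each of the four exceptional classes, every member needs at least $\binom n2$ entries. Thus any such class of DAGs, other than the class of all DAGs, has members with near-linear support. For undirected graphs this extends the Kászonyi–Tuza saturation theorem, up to a logarithmic factor, from monotone to hereditary classes.

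For classes closed under substitution we prove a zero–one law in which the bound $n\log n$ is tight. If such a class also omits a member of each exceptional class, then every tree taxonomy in it with $n$ nodes and $|E|$ arcs extends, by $O(n)$ latent nodes, to a member with support $O(|E|+n\log n)$.

## 1 Introduction

Take the digraph on nodes $1,\dots,n$ with an arc $i\to j$ whenever $i<j$. A learner who knows that the target is a transitively-closed DAG can recover it from the $n-1$ entries $i\to i+1$. A learner who knows only that the target is acyclic must be shown all $\binom n2$ arcs, since any one of them could be missing. No other target would suit the second learner better, because in every DAG each forward pair of a topological order can be switched on or off. Acyclicity therefore never saves more than a constant factor, and neither does symmetry. Transitivity can save a factor of order $n$.

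Rozonoyer et al. [2024] turned this saving into a training method. They find the smallest set of entries that distinguishes a given transitively-closed DAG, and train a transitive embedding model on those entries alone. Their definitions apply to any graph property, but their algorithm is specific to transitivity, and they name other properties and inductive biases as a goal. The first thing to ask of a new property is whether it behaves like transitivity or like acyclicity. **Which structural priors allow a large digraph to be determined by a near-linear number of entries?**

Transitivity looks special, since it is a rule that derives new entries from old ones. A prior such as "acyclic, with no induced copy of one particular 20-node DAG" offers no evident way to propagate information, and may leave $2^{\Theta(n^2)}$ candidates. We show that it is nevertheless enough. A hereditary prior admits digraphs with support $O(n\log n)$ unless it contains all symmetric digraphs, all tournaments, all DAGs, or all complements of DAGs (Theorem 1). This is a statement about the best members of the prior. Some restriction to favorable members is unavoidable, since even under transitivity a star needs quadratically many entries.

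We first show how a few extra nodes can force the value of one pair (Section 3.2). We then repeat one such gadget along a binary tree to determine a whole digraph (Section 3.3). For a general prior the gadget cannot simply be repeated, and the main work is to find a part of the prior in which it can (Section 3.4). For priors closed under substitution we obtain a zero–one law (Section 4.1) and small supports for *prescribed* hierarchies, using latent nodes (Section 4.2). Section 5 shows that intermediate growth rates occur outside these cases. Related work is discussed in Appendix A.

## 2 Background

Logarithms are to base 2. Constants in $O(\cdot)$ depend on the prior under discussion, and never on $n$.

### 2.1 Digraphs and Pair Types

All digraphs are finite and have no loops or multiple arcs. We allow the digraph with no nodes. For distinct nodes $u,v$ of a digraph $G$ with adjacency matrix $A$, the **type** of $(u,v)$ is
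$$G(u,v):=(A_{uv},A_{vu})\in\{00,10,01,11\}.$$
To *retype* a pair is to change its type and nothing else. To *specify* a pair is to reveal its two entries. Undirected graphs are identified with symmetric digraphs.

For a type $\sigma$, let $U_m^\sigma$ be the digraph on $1,\dots,m$ in which $(i,j)$ has type $\sigma$ for all $i<j$. We use two standard forms of Ramsey's theorem [Graham et al., 1990].

- **(R1)** For every $m$, every sufficiently large digraph contains an induced copy of $U_m^\sigma$ for some $\sigma$.
- **(R2)** For every $m$, any two sufficiently large disjoint node sets $X,Y$ have $m$-element subsets $X',Y'$ such that all pairs in $X'\times Y'$ have the same type.

### 2.2 Priors and Supports

A class of digraphs is *hereditary* if it is closed under isomorphism and under taking induced subgraphs. A **prior** is a hereditary class with members of every order. Heredity is natural for node embedding models, since discarding one node's embedding does not change the arcs predicted among the others.

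A **support** of $G\in\mathcal P$ is a set of entries of its adjacency matrix on which no other member of $\mathcal P$ with the same node set agrees with $G$. In the terminology of Rozonoyer et al. [2024], it is a signed digraph that distinguishes $G$ among $\mathcal P$. A model that can represent only members of $\mathcal P$, and that fits these entries, must represent $G$. We write $s_{\mathcal P}(G)$ for the size of a smallest support, and
$$\mu_{\mathcal P}(n):=\min\{s_{\mathcal P}(G): G\in\mathcal P \text{ has } n \text{ nodes}\}.$$

## 3 Distinguishing Digraphs via Forced Pairs

### 3.1 Preliminary Definitions

**Definition 1.** For distinct types $\sigma,\tau$, the **free family** $\mathcal F_{\sigma,\tau}$ consists of all digraphs whose nodes can be ordered so that every forward pair has type $\sigma$ or $\tau$.

The six choices of $\{\sigma,\tau\}$ give four classes.

| Types | Free family |
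|---|---|
| $\{00,11\}$ | symmetric digraphs |
| $\{10,01\}$ | tournaments |
| $\{00,10\}$ or $\{00,01\}$ | DAGs |
| $\{11,10\}$ or $\{11,01\}$ | complements of DAGs |

A prior *contains no free family* if it omits at least one digraph from each row. When the prior is given by forbidden induced patterns, this just says that each row contains a forbidden pattern.

**Definition 2.** A pair of nodes of $G\in\mathcal P$ is **forced** (in $\mathcal P$) if every way of retyping it gives a digraph outside $\mathcal P$.

By heredity, a forced pair stays forced in every member of $\mathcal P$ that contains $G$ as an induced subgraph.

**Proposition 1.** *The number of unforced pairs of $G\in\mathcal P$ is at most $s_{\mathcal P}(G)$. If $\mathcal P$ is a free family, every $n$-node member has $s_{\mathcal P}(G)\ge\binom n2$.*

*Proof.* A support must contain an entry of each unforced pair, since otherwise that pair could be retyped unnoticed. In $\mathcal F_{\sigma,\tau}$, every forward pair can be switched between $\sigma$ and $\tau$. ∎

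**Definition 3.** For a node $x$ of $F$, the **substitution** $F[x\leftarrow G]$ replaces $x$ by a copy of $G$, each node of which has the same types as $x$ to the other nodes of $F$. A class is **substitution-closed** if it contains $F[x\leftarrow G]$ whenever it contains $F$ and $G$. The **residual** of a hereditary class $\mathcal P$ at $(F,x)$ is
$$\mathcal P/(F,x):=\{G: F[x\leftarrow G]\in\mathcal P\}.$$

The residual describes what may still happen on a set of nodes once we have specified that all of them look like $x$ from $F-x$. It is a hereditary subclass of $\mathcal P$. Taking $F$ to be a single node shows that $\mathcal P$ is a residual of itself. A residual of a residual is again a residual, because
$$(\mathcal P/(F,x))/(F',x')=\mathcal P/(F[x\leftarrow F'],x').$$

**Definition 4.** A **frame** is a digraph $T$ with two marked nodes $x,y$. Its **base** is $B=V(T)\setminus\{x,y\}$.

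- A **filling** of $T$, with **sides** $X$ and $Y$, is a digraph on $B\sqcup X\sqcup Y$ that agrees with $T$ on $B$, in which every node of $X$ has the same types to $B$ as $x$, and every node of $Y$ has the same types to $B$ as $y$. Pairs inside $X\cup Y$ are unrestricted.
- A **defect** of a filling is a pair in $X\times Y$ whose type differs from $T(x,y)$.
- The frame is **open in $\mathcal Q$** if $T[x\leftarrow G,\,y\leftarrow G']\in\mathcal Q$ for all $G,G'\in\mathcal Q$.
- The frame is **$m$-tight in $\mathcal R$** if, in every filling that belongs to $\mathcal R$ and has $|X|,|Y|\ge m$, each node lies in fewer than $3m$ defects.

**Example 1.** Among transitively-closed DAGs, take $T$ with arcs $x\to w$, $w\to y$ and $x\to y$. This frame is open, and no filling in the class has a defect. Specifying the $|X|+|Y|$ pairs at $w$ determines all $|X||Y|$ pairs between the sides.

### 3.2 Forcing a Pair

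Our first observation is that, under substitution, a single pair that can never be forced generates a whole free family.

**Proposition 2.** *Let $\mathcal S$ be a substitution-closed prior that contains no free family, and let $x,y$ be distinct nodes of $F\in\mathcal S$. Then $F$ is an induced subgraph of a member of $\mathcal S$ in which $\{x,y\}$ is forced.*

*Proof.* Let $\tau=F(x,y)$. For each $F'\in\mathcal S$ that contains $F$ as an induced subgraph, let $O(F')$ be the set of types that $(x,y)$ can be given in $F'$ without leaving $\mathcal S$. This set contains $\tau$, and by heredity it can only shrink when $F'$ is extended. Choose $F'$ with $|O(F')|$ smallest, and suppose that $O(F')$ contains a type $\sigma\ne\tau$. Minimality gives the following rule:

> (∗) If a member of $\mathcal S$ contains an induced copy of $F'$, then retyping the copy of $(x,y)$ to $\sigma$ gives a member of $\mathcal S$.

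Fix $h$. Let $W_h$ be a single node $x_h$. For $i=h-1,\dots,1$, let $W_i=F'[y\leftarrow W_{i+1}]$, and write $x_i$ and $B_i$ for the new copies of $x$ and of $V(F')\setminus\{x,y\}$. Then $W_1\in\mathcal S$.

For $i<j$, the set $B_i\cup\{x_i,x_j\}$ induces a copy of $F'$ with $x_i,x_j$ in the roles of $x,y$. This copy contains no other pair $\{x_k,x_l\}$, so it survives the retyping of any such pair. By (∗) we may therefore retype any set of pairs $(x_i,x_j)$ with $i<j$ from $\tau$ to $\sigma$, one at a time, without leaving $\mathcal S$.

Restricting to $x_1,\dots,x_h$ shows that $\mathcal S$ contains every $h$-node member of $\mathcal F_{\sigma,\tau}$. As $h$ was arbitrary, this is a contradiction. Hence $O(F')=\{\tau\}$. ∎

### 3.3 From One Frame to a Whole Digraph

An open frame can be nested inside itself. Algorithm 1 does so along a balanced binary tree and records the pairs at each base.

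---

**Algorithm 1** BUILD$(V)$

**Require:** a prior $\mathcal Q$, a frame $T$ open in $\mathcal Q$ with $b$ base nodes, an integer $m\ge1$

1. If $|V|<b+2m$, return any member of $\mathcal Q$ on $V$, together with the set of all pairs in $V$.
2. Partition $V$ into $B,X,Y$ with $|B|=b$ and $\big||X|-|Y|\big|\le1$.
3. Let $(G_X,S_X)\leftarrow$ BUILD$(X)$ and $(G_Y,S_Y)\leftarrow$ BUILD$(Y)$.
4. Let $G\leftarrow T[x\leftarrow G_X,\,y\leftarrow G_Y]$, with the base placed on $B$.
5. Return $G$ and $S_X\cup S_Y\cup\{\text{pairs in } V \text{ that meet } B\}$.

---

**Proposition 3.** *Let $\mathcal P$ and $\mathcal Q$ be priors, and let $\mathcal R$ be a residual of $\mathcal P$ with $\mathcal Q\subseteq\mathcal R$. If some frame is open in $\mathcal Q$ and $m$-tight in $\mathcal R$ for some $m\ge1$, then $\mu_{\mathcal P}(n)=O(n\log n)$.*

*Proof.* Write $\mathcal R=\mathcal P/(F,z)$ and $f=|V(F)|-1$, and let $n>f$. Run Algorithm 1 on $n-f$ nodes. By openness its output $G_0$ lies in $\mathcal Q$, so $G:=F[z\leftarrow G_0]$ lies in $\mathcal P$.

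Let $S$ consist of the pairs returned by the algorithm and the pairs that meet $F-z$. Calls at the same recursion depth have disjoint node sets, and non-terminal calls occur at no more than $L=\lceil\log n\rceil$ depths. Hence
$$|S|\le fn+bnL+(b+2m)n.$$
Every pair outside $S$ joins the two sides of some non-terminal call.

Call $G'\in\mathcal P$ a *completion* if it has the same nodes as $G$ and agrees with $G$ on $S$. A completion has the form $F[z\leftarrow G_0']$, so $G_0'\in\mathcal R$. On the node set of a non-terminal call it therefore induces a filling that belongs to $\mathcal R$ and has both sides of size at least $m$. By tightness, each node lies in fewer than $3m$ defects of that filling. Summing over calls, every completion differs from $G$ on at most $3mnL$ pairs.

Choose a completion $G^*$ for which the set $\Delta$ of pairs where it differs from $G$ is largest. Suppose that $G''\in\mathcal P$ agrees with $G^*$ on $S\cup\Delta$. Then $G''$ is a completion that differs from $G$ on all of $\Delta$. By maximality it differs from $G$ nowhere else, so $G''=G^*$. Thus
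$$s_{\mathcal P}(G^*)\le2(|S|+|\Delta|)=O(n\log n).\qquad∎$$

### 3.4 Arbitrary Hereditary Priors

We can now state the main result.

**Theorem 1.** *If a prior $\mathcal P$ contains no free family, then $\mu_{\mathcal P}(n)=O(n\log n)$.*

*Proof sketch.* Proposition 2 does not apply directly, because $\mathcal P$ need not be substitution-closed. A bound on depth or on degree, for example, is used up as frames are nested. We use up all such resources first. Passing repeatedly to residuals gives a limit class $\mathcal Q$ that no further residual can shrink without making it finite.

The members of $\mathcal Q$ whose nodes can all be expanded form a substitution-closed prior, to which Proposition 2 applies. The resulting frame excludes only large complete bipartite sets of defects of one type. We then move nodes with many defects into the base. This process stops after boundedly many steps, and leaves a tight frame. Tightness is a condition on digraphs of bounded size, so it already holds in an actual residual of $\mathcal P$, and Proposition 3 applies. The full proof is in Appendix B.

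The four free families are exactly the obstructions, in the following sense.

**Corollary 1.** *For a prior $\mathcal P$ the following are equivalent.*

1. *$\mathcal P$ contains no free family.*
2. *Every prior $\mathcal P'\subseteq\mathcal P$ has $\mu_{\mathcal P'}(n)=O(n\log n)$.*
3. *Every prior $\mathcal P'\subseteq\mathcal P$ has $\mu_{\mathcal P'}(n)=o(n^2)$.*

*In particular, if $\mathcal P$ consists of DAGs, then either $\mathcal P$ is the class of all DAGs and $\mu_{\mathcal P}(n)\ge\binom n2$, or $\mu_{\mathcal P}(n)=O(n\log n)$. The same dichotomy holds for undirected graphs and for tournaments.*

*Proof.* Theorem 1 shows that 1 implies 2, and 2 plainly implies 3. Proposition 1 shows that 3 implies 1. No free family contains another, so a proper subclass of a free family contains no free family. This gives the dichotomies. ∎

**Corollary 2.** *Let $H$ be an undirected graph with at least two nodes. For every $n$ there is an $n$-node graph with no induced copy of $H$ in which all but $O(n\log n)$ pairs have the following property: switching the adjacency of the pair creates an induced copy of $H$.*

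*Proof.* The graphs with no induced $H$ include all complete graphs or all edgeless graphs, so they form a prior. Apply Corollary 1 and Proposition 1. ∎

**Remark 1.** The proof of Theorem 1 uses only that there are finitely many types. It applies equally to structures with any fixed number of binary relations, with one free family for each two distinct types and with the factor 3 in Definition 4 replaced by the number of types minus one.

## 4 Leveraging Closure under Substitution

Many priors allow a concept to be refined into a structure of the same kind. The four free families and the transitively-closed DAGs are all substitution-closed. So is any class obtained by forbidding induced patterns that are not themselves nontrivial substitutions. For such priors we can say more.

### 4.1 A Zero–One Law

Here the prior is allowed to contain a free family. If it lets us skip one pair in one digraph, then it lets us skip almost all pairs in some digraph of every order.

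**Theorem 2.** *Let $\mathcal P$ be a substitution-closed prior. If no member of $\mathcal P$ has a forced pair, then every $n$-node member has $s_{\mathcal P}(G)\ge\binom n2$. Otherwise $\mu_{\mathcal P}(n)=O(n\log n)$. The latter bound is tight for some substitution-closed prior.*

*Proof.* The first case follows from Proposition 1. Suppose that $\{x,y\}$ is forced in $T\in\mathcal P$. The frame $T$ is open in $\mathcal P$ by closure under substitution. No filling in $\mathcal P$ has a defect, since a defect together with the base would induce a retyped copy of $T$. So Proposition 3 applies with $\mathcal Q=\mathcal R=\mathcal P$ and $m=1$. Tightness is given by the next proposition. ∎

**Proposition 4.** *The digraphs with no directed cycle of length 2 or 3 form a substitution-closed prior $\mathcal T$. Some member of $\mathcal T$ has a forced pair, and $\mu_{\mathcal T}(n)\ge(\frac14-o(1))\,n\log n$.*

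The proof, in Appendix C, adapts a classical argument of Hansel [1964] and of Katona and Szemerédi [1967].

### 4.2 Prescribed Hierarchies

So far we have chosen the digraph. We now let it be given, and allow latent nodes to be added.

A **substitution tree** of $G$ is a rooted tree whose leaves are the nodes of $G$ and whose inner vertices each have at least two children. For any two children $c,c'$ of the same vertex, all pairs $(u,v)$ with $u$ below $c$ and $v$ below $c'$ must have the same type. Its **weight** is the sum of the depths of its leaves.

**Theorem 3.** *Let $\mathcal P$ be a substitution-closed prior that contains no free family, and let $k\ge2$. There is a constant $C=C(\mathcal P,k)$ with the following property. Suppose that $G\in\mathcal P$ has $n$ nodes and a substitution tree of weight $W$ with at most $k$ children per vertex. Then $G$ is an induced subgraph of some $G^+\in\mathcal P$ with at most $Cn$ nodes and $s_{\mathcal P}(G^+)\le CW$.*

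*Proof.* For each inner vertex $t$, choose one leaf below each child of $t$. These *representatives* induce a digraph $F_t\in\mathcal P$ with at most $k$ nodes. Applying Proposition 2 to each pair in turn, extend $F_t$ to $F_t^+\in\mathcal P$ in which all pairs of $F_t$ are forced. Let $L_t$ be the set of added nodes. There are finitely many possibilities for $F_t$ up to isomorphism, so we may arrange that $|L_t|\le b$ for a constant $b=b(\mathcal P,k)$.

For a leaf $t$, let $G_t^+$ be that single node. For an inner vertex $t$, obtain $G_t^+$ from $F_t^+$ by substituting $G_c^+$ for the representative of each child $c$. The digraph $G^+$ obtained at the root lies in $\mathcal P$ and contains $G$ as an induced subgraph. If $t$ has $n_t$ leaves below it, then $G_t^+$ has at most $(b+1)n_t$ nodes.

For every inner vertex $t$, specify the pairs in $G_t^+$ that meet $L_t$ or a representative chosen at $t$. The number of specified pairs is at most
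$$(b+k)(b+1)\sum_t n_t=(b+k)(b+1)W.$$

Any other pair $\{u,v\}$ has $u\in G_c^+$ and $v\in G_{c'}^+$ for distinct children $c,c'$ of some $t$. Take $u$, $v$, the set $L_t$ and the representatives of the remaining children. These nodes induce a copy of $F_t^+$ in which every pair other than $\{u,v\}$ has been specified. Since that pair is forced, its type is determined. ∎

A *tree taxonomy* is the transitive closure of a rooted tree, with arcs from ancestors to descendants.

**Corollary 3.** *Let $\mathcal P$ be a substitution-closed prior that contains no free family. Every tree taxonomy in $\mathcal P$ with $n$ nodes and $|E|$ arcs is an induced subgraph of a member of $\mathcal P$ with $O(n)$ nodes and a support of size $O(|E|+n\log n)$.*

*Proof.* Let $n_v$ be the size of the subtree at $v$ and $d(v)$ the depth of $v$, so that $\sum_v d(v)=|E|$. We build a binary substitution tree recursively. At a node $r$ that has children, first separate $r$ from its descendants. Then separate the subtrees of its children by a binary tree in which child $c$ has depth at most $\log(n_r/n_c)+1$. Such a tree exists by Kraft's inequality.

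The logarithms telescope, so $v$ ends at depth at most $\log n+2d(v)+1$. Hence $W\le2|E|+n(\log n+1)$, and Theorem 3 applies with $k=2$. ∎

The latent nodes are needed. If a substitution-closed prior contains the $n$-node star, it also contains the star with an arc added between any two leaves. The star itself then has support at least $\binom{n-1}2$.

## 5 Intermediate Growth Rates

Corollary 1 and Theorem 2 both exhibit a jump from $n\log n$ to $n^2$. The jump disappears if we drop both hypotheses.

**Proposition 5.** *For every integer $t\ge1$ there is a prior $\mathcal P_t$, defined by finitely many forbidden induced patterns and containing all symmetric digraphs, with $\mu_{\mathcal P_t}(n)=\Theta(n^{1+2^{-t}})$.*

The construction is in Appendix C.

## 6 Limitations

Theorems 1 and 2 show that easy digraphs exist. They do not compute a smallest support for a given digraph, which Rozonoyer et al. [2024] do for transitivity. Theorem 3 handles given digraphs, but requires a substitution tree and closure under substitution. The closure assumption cannot be dropped. Among DAGs with no directed path of two arcs, every arc is unforced, so no latent nodes can give a balanced complete bipartite DAG a subquadratic support.

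Our proof gives no effective bound on the constant in Theorem 1. We also do not know whether its logarithm is necessary, since the tight example in Proposition 4 contains all DAGs. The theorem cannot be improved below linear: among transitively-closed DAGs every support must touch every node when $n\ge2$, because an untouched node could be made either isolated or an ancestor of all the others.

Finally, the results concern identification. They say nothing about how quickly an optimizer fits a support.

## 7 Conclusion

The existence of near-linear supports is not particular to transitivity. It holds for every hereditary prior that contains none of four free families, and so for every hereditary prior stronger than acyclicity. In each case the proof finds one finite frame and nests it along a binary tree. The main question left open is whether $O(n)$ entries always suffice under the hypothesis of Theorem 1.

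## References

F. Ansari, D. Dutta, and S. Das. Identifiability and order-dimension limits of in-context learning on partial orders. arXiv:2608.14004, 2026.

M. Bonamy, C. Groenland, T. Johnston, N. Morrison, and A. Scott. Infinite induced-saturated graphs. arXiv:2506.08810, 2025.

I. Choi. Induced-saturated graphs exist for even cycles. arXiv:2608.24202, 2026.

U. Faigle and Gy. Turán. Sorting and recognition problems for ordered sets. *SIAM Journal on Computing*, 17(1):100–113, 1988.

X. Fan, S. Hajebi, S. Hajebi, and S. Spirkl. Asymmetric induced saturation. arXiv:2606.24763, 2026.

S. A. Goldman and M. J. Kearns. On the complexity of teaching. *Journal of Computer and System Sciences*, 50(1):20–31, 1995.

R. L. Graham, B. L. Rothschild, and J. H. Spencer. *Ramsey Theory*. Wiley, second edition, 1990.

G. Hansel. Nombre minimal de contacts de fermeture nécessaires pour réaliser une fonction booléenne symétrique de $n$ variables. *C. R. Acad. Sci. Paris*, 258:6037–6040, 1964.

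L. Hu, R. Wu, T. Li, and L. Wang. Quadratic upper bound for recursive teaching dimension of finite VC classes. *COLT*, 2017.

L. Kászonyi and Zs. Tuza. Saturated graphs with minimal number of edges. *Journal of Graph Theory*, 10:203–210, 1986.

G. Katona and E. Szemerédi. On a problem of graph theory. *Studia Sci. Math. Hungar.*, 2:23–28, 1967.

H. Liu. Finite deletion-induced saturation for every non-complete graph. arXiv:2609.21388, 2026.

R. R. Martin and J. J. Smith. Induced saturation number. *Discrete Mathematics*, 312:3096–3106, 2012.

O. Pikhurko. The minimum size of saturated hypergraphs. *Combinatorics, Probability and Computing*, 8:483–492, 1999.

B. Rozonoyer, M. Boratko, D. Patel, W. Zhao, S. Dasgupta, H. Le, and A. McCallum. Learning representations for hierarchies with minimal support. *NeurIPS*, 2024.

## A Related Work

### A.1 Supports and Teaching Sets

We take the notion of distinguishing a digraph within a property, and its use for training, from Rozonoyer et al. [2024]. Related questions for partial orders were studied by Faigle and Turán [1988] and by Ansari et al. [2026].

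A support is a teaching set in the sense of Goldman and Kearns [1995], and $\mu_{\mathcal P}(n)$ is the best-case teaching dimension of the $n$-node members of $\mathcal P$. A standard halving argument bounds it by the logarithm of the number of members. This already gives $O(n\log n)$ for priors with $2^{O(n\log n)}$ labeled members, such as box orders of fixed dimension. Hu et al. [2017] bound the best-case teaching dimension by a constant times the square of the VC dimension. Neither bound helps for priors with $2^{\Theta(n^2)}$ members. Theorem 1 makes no assumption on the number of members.

### A.2 Saturation

The closest general result we know is that of Kászonyi and Tuza [1986]. It says that a nontrivial class of undirected graphs defined by forbidden subgraphs has edge-maximal members with $O(n)$ edges. The edges of such a member form a support. Their bound is better than ours by a logarithm, but it relies on closure under deleting edges.

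The second step of Lemma 4 adapts their idea of exhausting the nodes that can have unbounded degree. Pikhurko [1999] extended their bound to finite families of hypergraphs and considered directed variants.

### A.3 Induced Saturation

A graph is $H$-induced-saturated if it has no induced copy of $H$ and every single switch creates one. No finite example on two or more nodes exists when $H$ is the four-node path [Martin and Smith, 2012]. Finite examples are known for particular $H$, including even cycles [Choi, 2026], and one-sided versions are studied by Fan et al. [2026] and Liu [2026].

Bonamy et al. [2025] construct countably infinite examples whenever $H$ is neither complete nor edgeless. Their *fixing operations* attach a gadget that protects a given pair. Proposition 2 is an analogue for single retypings in an arbitrary substitution-closed class with no free family. Corollary 2 gives finite graphs for every $H$, at the price of $O(n\log n)$ exceptional pairs. A small support is a stronger property than having few unforced pairs, since it must also exclude simultaneous changes.

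## B Proof of Theorem 1

Throughout, $\mathcal P$ is a prior that contains no free family.

### B.1 A class that cannot be restricted further

**Lemma 1.** *There is a prior $\mathcal Q\subseteq\mathcal P$ with the following two properties.*

- **(C1)** *For every $k$, some residual $\mathcal R$ of $\mathcal P$ contains $\mathcal Q$ and has the same members of order at most $k$ as $\mathcal Q$.*
- **(C2)** *Every residual of $\mathcal Q$ that is a prior equals $\mathcal Q$.*

*Proof.* List the finite digraphs up to isomorphism as $D_1,D_2,\dots$, and put $\mathcal R_0=\mathcal P$. If some residual of $\mathcal R_{i-1}$ is a prior and omits $D_i$, let $\mathcal R_i$ be such a residual. Otherwise let $\mathcal R_i=\mathcal R_{i-1}$. The $\mathcal R_i$ form a decreasing sequence of priors, each a residual of all the earlier ones. Let $\mathcal Q=\bigcap_i\mathcal R_i$.

There are finitely many digraphs of order at most $k$ up to isomorphism, so the sequence eventually stops changing on them. This proves (C1). It also shows that $\mathcal Q$ has members of every order, so $\mathcal Q$ is a prior.

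For (C2), suppose that $\mathcal Q/(F,x)$ is a prior that omits some $D_i\in\mathcal Q$. Then $F[x\leftarrow D_i]\notin\mathcal R_j$ for some $j\ge i$. The class $\mathcal R_j/(F,x)$ contains $\mathcal Q/(F,x)$, so it is a prior. It omits $D_i$, and it is a residual of $\mathcal R_{i-1}$. The construction therefore removed $D_i$ at step $i$, contradicting $D_i\in\mathcal Q$. ∎

Fix this class $\mathcal Q$. Call a set $Z\subseteq V(F)$ **open** in $F$ if substituting arbitrary members of $\mathcal Q$ for the nodes of $Z$ always gives a member of $\mathcal Q$. A frame is open in $\mathcal Q$ exactly when $\{x,y\}$ is open in it. The next lemma says that one large substitution of each size is enough to verify openness.

**Lemma 2.** *Suppose that for every $m$ we can substitute some digraphs of order at least $m$ for the nodes of $Z\subseteq V(F)$ and obtain a member of $\mathcal Q$. Then $Z$ is open in $F$.*

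*Proof.* Write $Z=\{z_1,\dots,z_r\}$. By (R1), heredity and the pigeonhole principle, there are types $\sigma_1,\dots,\sigma_r$ such that substituting $U_m^{\sigma_i}$ for each $z_i$ gives a member of $\mathcal Q$ for infinitely many $m$. By heredity this holds for all $m$.

Fix $G_1,\dots,G_r\in\mathcal Q$. We prove by induction on $j$ that, for every $m$, substituting $G_i$ for $z_i$ when $i\le j$ and $U_m^{\sigma_i}$ for $z_i$ when $i>j$ gives a member of $\mathcal Q$. The case $j=0$ was just shown.

For the step from $j-1$ to $j$, fix $m$. Let $F'$ be obtained by making these substitutions at every $z_i$ with $i\ne j$. The induction hypothesis, applied with $\max(m,m')$, and heredity show that $\mathcal Q/(F',z_j)$ contains $U_{m'}^{\sigma_j}$ for every $m'$. This residual is therefore a prior. By (C2) it equals $\mathcal Q$, so it contains $G_j$. The case $j=r$ proves the lemma. ∎

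Let $\mathcal Q^\circ$ be the class of digraphs $F$ in which all of $V(F)$ is open.

**Lemma 3.** *$\mathcal Q^\circ$ is a substitution-closed prior contained in $\mathcal Q$.*

*Proof.* Substituting single nodes shows that $\mathcal Q^\circ\subseteq\mathcal Q$. Substituting the digraph with no nodes shows that $\mathcal Q^\circ$ is hereditary.

Let $F,F'\in\mathcal Q^\circ$. Substituting members of $\mathcal Q$ for all nodes of $F[x\leftarrow F']$ can be done in two stages. Substituting into $F'$ gives a member of $\mathcal Q$. We then substitute that member for $x$ in $F$, along with the other substitutions, and again obtain a member of $\mathcal Q$. So $F[x\leftarrow F']\in\mathcal Q^\circ$.

Finally, by (R1) there is a type $\sigma$ with $U_m^\sigma\in\mathcal Q$ for all $m$. Substituting $U_m^\sigma$ for every node of $U_k^\sigma$ gives $U_{km}^\sigma$. Lemma 2 then shows that $U_k^\sigma\in\mathcal Q^\circ$ for every $k$. ∎

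### B.2 A tight frame

**Lemma 4.** *Some frame is open in $\mathcal Q$ and is $m$-tight in $\mathcal Q$ for some $m\ge1$.*

*Proof.* **Step 1: excluding blocks.** Since $\mathcal Q^\circ\subseteq\mathcal P$, it contains no free family. By Lemma 3 and Proposition 2, some $F\in\mathcal Q^\circ$ has a pair $\{x,y\}$ that is forced in $\mathcal Q^\circ$. Let $\tau=F(x,y)$. For each of the three types $\sigma\ne\tau$, let $F^\sigma$ be $F$ with $(x,y)$ retyped to $\sigma$.

We have $F^\sigma\notin\mathcal Q^\circ$. So by Lemma 2 there is an integer $K\ge1$ such that, for each $\sigma\neq\tau$, no substitution of digraphs of order at least $K$ for all nodes of $F^\sigma$ lies in $\mathcal Q$.

Obtain a frame $T_0$ from $F$ by substituting a fixed $K$-node member of $\mathcal Q$ for every node other than $x$ and $y$. Let $B_0$ be its base. The frame $T_0$ is open in $\mathcal Q$, because $F\in\mathcal Q^\circ$.

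A *block* in a filling consists of $K$ nodes from each side such that all $K^2$ pairs between them have the same type $\sigma\ne\tau$. A block together with $B_0$ induces a substitution of $K$-node digraphs for all nodes of $F^\sigma$. Therefore:

> (∗∗) No filling of $T_0$ that belongs to $\mathcal Q$ has a block.

**Step 2: exhausting nodes with many defects.** Call a frame $T$ an *extension* if it is open in $\mathcal Q$, contains $T_0$ as an induced subgraph with the same marked nodes, and each additional node $w$ is of one of the following six kinds, where $\sigma\ne\tau$:

- kind $(x,\sigma)$: $w$ has the same types to $B_0$ as $x$, and $T(w,y)=\sigma$;
- kind $(y,\sigma)$: $w$ has the same types to $B_0$ as $y$, and $T(x,w)=\sigma$.

An extension has fewer than $K$ nodes of each kind. Indeed, suppose that it has $K$ nodes of kind $(x,\sigma)$. Substitute a $K$-node member of $\mathcal Q$ for $y$. By openness the result lies in $\mathcal Q$. The substituted nodes, the $K$ nodes of kind $(x,\sigma)$ and $B_0$ then induce a filling of $T_0$ with a block, contrary to (∗∗). The kinds $(y,\sigma)$ are symmetric.

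Since $T_0$ is itself an extension, there is an extension $T$ with the largest possible number of nodes. Let $B$ be its base. We claim that $T$ is $m$-tight in $\mathcal Q$ for some $m$.

Suppose not. Then for every $m$ there is a filling of $T$ in $\mathcal Q$, with sides $X,Y$ of size at least $m$, in which some node $w$ lies in at least $3m$ defects. At least $m$ of these defects have a common type $\sigma\neq\tau$. Passing to an infinite set of values of $m$, we may assume that $\sigma$ and the side containing $w$ are always the same. We treat the case $w\in X$; the other is symmetric.

Let $Y'\subseteq Y$ be a set of $m$ nodes $v$ for which $(w,v)$ has type $\sigma$. Let $X'\subseteq X\setminus\{w\}$ be a set of at least $(m-1)/4$ nodes $u$ for which $(w,u)$ has a common type $\rho$. Passing to a further infinite set of values of $m$, we may assume that $\rho$ is fixed as well.

By (R2) there are $X''\subseteq X'$ and $Y''\subseteq Y'$, with sizes tending to infinity with $m$, such that all pairs in $X''\times Y''$ have one type. The nodes $B_0\cup X''\cup Y''$ induce a filling of $T_0$ in $\mathcal Q$. So by (∗∗) that type is $\tau$ once $m$ is large.

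Let $T'$ be $T$ with one new node $w$ that has the same types to $B$ as $x$, with $T'(w,x)=\rho$ and $T'(w,y)=\sigma$. The digraph $T'$ does not depend on $m$. The nodes $B\cup\{w\}\cup X''\cup Y''$ induce a member of $\mathcal Q$ that is obtained from $T'$ by substituting digraphs on $X''$ and $Y''$ for $x$ and $y$. These digraphs are arbitrarily large, so Lemma 2 shows that $T'$ is open in $\mathcal Q$.

The new node has kind $(x,\sigma)$. Hence $T'$ is an extension with more nodes than $T$, a contradiction. ∎

### B.3 Returning to the original prior

*Proof of Theorem 1.* Take $T$ and $m$ from Lemma 4, and let $b$ be the size of the base of $T$. By (C1), choose a residual $\mathcal R\supseteq\mathcal Q$ of $\mathcal P$ that has the same members of order at most $b+4m$ as $\mathcal Q$.

We check that $T$ is $m$-tight in $\mathcal R$. Otherwise some filling in $\mathcal R$, with both sides of size at least $m$, has a node $w$ in at least $3m$ defects. Keep the base, $m$ nodes of the side of $w$ including $w$ itself, and $3m$ nodes that form defects with $w$. This is a filling of order $b+4m$. It lies in $\mathcal R$, hence in $\mathcal Q$, and it contradicts Lemma 4.

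So $T$ is open in $\mathcal Q$ and $m$-tight in $\mathcal R$. Proposition 3 gives $\mu_{\mathcal P}(n)=O(n\log n)$. ∎

## C Proofs for the Examples

*Proof of Proposition 4.* The class $\mathcal T$ is hereditary and contains all DAGs, so it is a prior. Let $F,G\in\mathcal T$. Clearly $F[x\leftarrow G]$ has no 2-cycle. A directed triangle in it cannot have exactly two nodes in $G$, since the third node has the same type to both. It would therefore give a directed triangle in $F$ or in $G$. So $\mathcal T$ is substitution-closed. In the directed 4-cycle, a pair of opposite nodes is forced.

Now let $G\in\mathcal T$ have $n$ nodes, and put $s=s_{\mathcal T}(G)$. By Proposition 1, at most $s$ pairs are unforced. Every arc can be deleted, so $G$ has at most $s$ arcs and every forced pair is non-adjacent. If $\{u,v\}$ is forced, adding $u\to v$ must create a triangle, so $v\to z\to u$ for some $z$.

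Independently for each node $z$, mark either all in-neighbors or all out-neighbors of $z$, each with probability $1/2$. Every forced pair has a marked end. The unmarked nodes are therefore pairwise unforced, and there are at most $\sqrt{2s}+1$ of them. A node of total degree $d$ is unmarked with probability $2^{-d}$, and the average degree is at most $2s/n$. By convexity,
$$n\,2^{-2s/n}\le\sqrt{2s}+1.$$
If $s\le n\log n$, this gives $2s/n\ge(\frac12-o(1))\log n$. In either case $s\ge(\frac14-o(1))n\log n$. ∎

*Proof of Proposition 5.* Call $v$ a *parent* of $u$ if $(u,v)$ has type $10$. Let $\mathcal P_t$ consist of the digraphs in which:

1. each node has at most one parent;
2. there is no sequence of $t+1$ consecutive steps from a node to its parent;
3. no two nodes that have distinct parents form a pair of type $11$.

These conditions forbid finitely many induced patterns, and every symmetric digraph satisfies them. The parent relation of a member is a rooted forest with depths $0,\dots,t$. Write $n_i$ for the number of nodes at depth $i$, and put $\gamma=1+2^{-t}$.

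**Lower bound.** Let $G\in\mathcal P_t$ have $n\ge2$ nodes, and put $M=s_{\mathcal P_t}(G)+n$. A pair of siblings is unforced, since it can be switched between $00$ and $11$. So is any pair that contains a root and is not a parent–child pair.

There are at most $n$ parent–child pairs, so Proposition 1 gives $n_0(n-1)/2\le M$. If $c_v$ is the number of children of $v$, it also gives
$$\sum_v c_v^2=2\sum_v\binom{c_v}2+\sum_v c_v\le2M.$$
By Cauchy–Schwarz, $n_i^2\le2Mn_{i-1}$ for $1\le i\le t$. Induction yields $n_i=O(Mn^{-2^{-i}})$. Summing over $i$ gives $n=O(Mn^{-2^{-t}})$. Hence $M=\Omega(n^\gamma)$, and so $s_{\mathcal P_t}(G)=\Omega(n^\gamma)$.

**Upper bound.** For large $n$, take $n_i=\lceil n^{\gamma-2^{-i}}\rceil$ for $i<t$, and put the remaining $\Theta(n)$ nodes at depth $t$. Distribute each level as evenly as possible among parents in the previous level, and give all other pairs type $00$. Specify the parent–child pairs, the pairs that contain a root, and the sibling pairs. Their number is
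$$O\Big(n+n_0n+\sum_{i=1}^t n_i^2/n_{i-1}\Big)=O(n^\gamma).$$
Every unspecified pair consists of two nodes whose parents are known and distinct, and neither node is the known parent of the other. Condition 1 excludes types $10$ and $01$, and condition 3 excludes type $11$. The specified pairs therefore determine the digraph. ∎
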